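# A Short Proof of Self-normalized Cramér Type Moderate Deviations under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shao and Wu proved a Cramér type moderate deviation theorem for self-normalized block sums of weakly dependent random variables by reducing it to the theorem of Jing, Shao and Wang for independent variables. We give a short proof of the whole result, the independent case included, from the classical Berry–Esseen and Rosenthal inequalities. The nonlinear part of the statistic is controlled by conditioning on one half of the sample. One argument covers both geometric $\beta$-mixing and geometric moment contraction. It gives the original error and range, and it also admits the endpoint moment condition.

## 1. Introduction

Self-normalized sums have nearly Gaussian tails under polynomial moment conditions. Let $\xi_1,\dots,\xi_k$ be independent with $E\xi_i=0$ and $\sum_iE\xi_i^2=1$. Put

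$$S=\sum_{i=1}^k\xi_i,\qquad V^2=\sum_{i=1}^k\xi_i^2,\qquad \psi(y)=\min(y^2,|y|^3),\qquad \bar\Phi=1-\Phi,$$

where $\Phi$ is the standard normal distribution function. The following is a form of the theorem of Jing, Shao and Wang (2003). Shifts such as $h$ were considered by Wang (2011).

**Theorem 1.1.** *There are absolute constants $c\in(0,1]$ and $C_0$ with the following property. Let $x\ge0$ and $b=\max(1,x)$, and suppose that*

$$\max_i b^2E\xi_i^2\le\frac13,\qquad \sum_{i=1}^kE\psi(b\xi_i)\le L\le cb^2. \tag{1.1}$$

*Then, for all $|h|\le L/b$,*

$$e^{-C_0L}\le\frac{P(S\ge xV+h)}{\bar\Phi(x)}\le e^{C_0L}. \tag{1.2}$$

Chen, Shao and Wu (2014) obtained an analogue for block sums of dependent variables. Their proof quotes the independent theorem, where most of the difficulty lies. In the mixing case it also quotes a coupling of Berbee (1987) and a moment inequality of Shao and Yu (1996). Geometric moment contraction receives a second proof, which needs a lower tail bound for the denominator.

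The simplest earlier proof of the independent theorem that we know is that of Shao and Zhou (2016). Besides a change of measure, it has three components:

- a randomized concentration inequality, proved by Stein's method (their Theorem 4.1);
- a separate estimate on the event $|V^2-1|>1/(2x)$ (their Proposition 5.2);
- a separate Berry–Esseen theorem for the self-normalized statistic, used when $x\le1$ (their Theorem 2.2).

Later work has pursued refinements and other statistics; see Gao, Shao and Shi (2022), Jirak (2026), and Zhang, Liu and Zhang (2026).

Our aim is to prove the theorem of Chen, Shao and Wu, together with Theorem 1.1, without these three components and without the quoted results. We start from the usual identity

$$S-xV=\Big(S-\frac x2V^2-\frac x2\Big)+\frac x2(V-1)^2 .$$

The first term on the right is a sum of independent variables, and two observations dispose of the second. First, if each $\xi_i$ with $|\xi_i|>1/b$ is replaced by $1/b$, the tail event implies an inequality of the same shape for bounded variables, unless very many terms were replaced. Second, the fluctuation of $V^2$ is at most twice its fluctuation over one of the two halves of the sample. Given that half, the remainder has a nonrandom bound, and the ordinary Berry–Esseen inequality applies to the other half.

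Several ingredients are borrowed. The change of measure is Cramér's, and its use with the identity above follows Shao (1999) and Jing, Shao and Wang (2003). The latter authors also remove large summands by the Cauchy–Schwarz inequality, within a recursion; here all are removed at once. Conditioning on part of a sample is a familiar device in Berry–Esseen theory; see, e.g., Bentkus and Götze (1996). The couplings in Lemma 4.2 are standard. They go back to Volkonskii and Rozanov (1959), Berbee (1987), and Wu and Shao (2004).

Section 2 recalls the two dependence conditions, Section 3 states the results, and Section 4 contains the proofs.

## 2. Dependence Measures

Throughout, $\{X_i,i\ge1\}$ is a sequence, not necessarily stationary, with $\|X_i\|_r\le c_1$ for some $r>2$. The numbers $a_1,a_2,\tau$ are positive.

### 2.1. $\beta$-mixing

Let

$$\beta(j)=\sup_tE\sup\big\{|P(B\mid X_1,\dots,X_t)-P(B)|:\ B\in\sigma(X_i,\ i\ge t+j)\big\}.$$

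Geometric $\beta$-mixing means that

$$\beta(j)\le a_1e^{-a_2j^\tau},\qquad j\ge1. \tag{2.1}$$

### 2.2. Functional dependence measures

Let $X_i=G_i(\dots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d. innovations $\varepsilon_i$, and let $(\varepsilon_i^*)$ be an independent copy of the innovations. Geometric moment contraction (Wu and Shao, 2004) means that

$$\sup_i\big\|X_i-G_i(\dots,\varepsilon^*_{i-j-1},\varepsilon^*_{i-j},\varepsilon_{i-j+1},\dots,\varepsilon_i)\big\|_r\le c_1a_1e^{-a_2j^\tau},\qquad j\ge1. \tag{2.2}$$

We write the constant as $c_1a_1$ so that $a_1$, like the statistics below, does not depend on the unit of measurement.

## 3. Main Results

Write $S_{t,m}=\sum_{i=t+1}^{t+m}X_i$. Assume that, for some $r>2$ and $c_1,c_2>0$,

$$EX_i=0,\qquad \|X_i\|_r\le c_1,\qquad ES_{t,m}^2\ge c_2^2m\qquad(i,m\ge1,\ t\ge0). \tag{3.1}$$

### 3.1. Block normalized sums

For $0<\alpha_2\le\alpha_1<1$ let $m_1=\lfloor n^{\alpha_1}\rfloor$, $m_2=\lfloor n^{\alpha_2}\rfloor$ and $k=\lfloor n/(m_1+m_2)\rfloor$. The big-block sums are $Y_j=S_{(j-1)(m_1+m_2),\,m_1}$ for $1\le j\le k$, and $\bar Y$ is their average. Define

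$$W_n=\frac{\sum_jY_j}{(\sum_jY_j^2)^{1/2}},\qquad W_n^*=\frac{\sum_jY_j}{(\sum_j(Y_j-\bar Y)^2)^{1/2}},$$

with $0/0=0$ and $\pm u/0=\pm\infty$ for $u>0$. The choice $\alpha_1=\alpha_2$ is the interlacing scheme. For observations with a common mean $\mu$, the Student statistic is $W_n^*$ computed from $X_i-\mu$.

### 3.2. Moderate deviations

**Theorem 3.1.** *Assume (3.1) and either (2.1) or (2.2). Let $0<\delta\le\min(1,r-2)$. There are $c_0,A>0$ depending only on $c_1/c_2,a_1,a_2,r,\tau$, and $n_0$ depending also on $\alpha_1,\alpha_2$, such that for $n\ge n_0$,*

$$\frac{P(W_n\ge x)}{1-\Phi(x)}=\exp\Big(O(1)(1+x)^{2+\delta}n^{-(1-\alpha_1)\delta/2}\Big) \tag{3.2}$$

*whenever $0\le x\le c_0\min(n^{(1-\alpha_1)/2},n^{\alpha_2\tau/2})$, and*

$$\frac{P(W_n\ge x)}{1-\Phi(x)}=1+O(1)(1+x)^{2+\delta}n^{-(1-\alpha_1)\delta/2} \tag{3.3}$$

*whenever $0\le x\le c_0\min(n^{(1-\alpha_1)\delta/(4+2\delta)},n^{\alpha_2\tau/2})$. In both formulas $|O(1)|\le A$.*

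**Theorem 3.2.** *Theorem 3.1 also holds with $W_n^*$ in place of $W_n$.*

Under (2.1) these are Theorems 3.1 and 3.2 of Chen, Shao and Wu (2014), who require $\delta<r-2$. Their Theorem 3.4 is the case (2.2) with $\alpha_1=\alpha_2$ and $\delta=r-2$.

The condition $n\ge n_0$ is implicit in their statement, and it cannot be dropped. Take $X_3=-X_1$, with $X_i$, $i\ne3$, independent standard normal. Then (2.1) and (3.1) hold, but $W_4=0$ when $\alpha_1=\alpha_2=1/4$, so (3.2) fails for every $x>0$. Nor can $n_0$ be free of the exponents. For any $n$, small exponents give $m_1=m_2=1$. With such blocks, a stationary Gaussian AR(1) sequence with coefficient $1/2$ has $W_n\Rightarrow N(0,5/3)$.

## 4. Proofs

We use two classical inequalities for independent centered variables $\zeta_i$ with $\sigma^2=\sum_iE\zeta_i^2$, those of Berry–Esseen and of Rosenthal (see Petrov, 1995):

$$\sup_u\Big|P\Big(\sum_i\zeta_i\le\sigma u\Big)-\Phi(u)\Big|\le\frac C{\sigma^3}\sum_iE|\zeta_i|^3\qquad(\sigma>0),$$

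$$E\Big|\sum_i\zeta_i\Big|^p\le C_p\Big(\sigma^p+\sum_iE|\zeta_i|^p\Big)\qquad(p\ge2).$$

Let $Z$ be standard normal, and put $H(t)=E[e^{-tZ};Z\ge0]=e^{t^2/2}\bar\Phi(t)$. The Mills ratio bound $\Phi'(u)\le(1+u)\bar\Phi(u)$, $u\ge0$, gives

$$H(x)\ge\frac1{6\max(1,x)},\qquad \bar\Phi(t)\ge\bar\Phi(x)e^{-(1+t)(t-x)}\qquad(0\le x\le t). \tag{4.1}$$

### 4.1. Independent summands

In this subsection we assume the hypotheses of Theorem 1.1. The constants in $C$ and $O(\cdot)$ are absolute, and $c$ is chosen last, sufficiently small. Put

$$y_i=b\xi_i,\qquad v_i=Ey_i^2,\qquad d_i=E\psi(y_i),\qquad \theta=x/b,\qquad g(y)=y-\theta y^2/2 .$$

Thus $\sum v_i=b^2$, $\sum d_i\le L$ and $0\le\theta\le1$. Since $v_i\le1/3$, the Cauchy–Schwarz inequality gives

$$v_i^2\le d_i\,E\max(|y_i|,y_i^2)\le d_i\le v_i. \tag{4.2}$$

**Lemma 4.1.** *Let $\eta_1,\dots,\eta_k$ be independent, with $|\eta_i|\le1$ and $\eta_i=y_i$ on $\{|y_i|\le1\}$. Set*

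$$U=\frac1b\sum_ig(\eta_i)-\frac x2-h,\qquad D=\sum_i(\eta_i^2-v_i),\qquad R=\frac{\min(|D|,D^2)}b .$$

*Then*

$$\bar\Phi(x)e^{-CL}\le P(U\ge0)\le P(U\ge-R)\le\bar\Phi(x)e^{CL}.$$

*Proof. Step 1: change of measure.* The assumptions give $|E\eta_i|\le2d_i$, $|E\eta_i^2-v_i|\le d_i$ and $E|\eta_i|^3\le d_i$. Hence, if $f(y)=f_0+f_1y+f_2y^2+O(|y|^3)$ on $[-1,1]$ with $f_1,f_2=O(1)$, then

$$Ef(\eta_i)=f_0+f_2v_i+O(d_i). \tag{4.3}$$

For $0\le t\le2b$ let $M(t)=Ee^{tU}$ and $dP_t=e^{tU}dP/M(t)$, and put $\lambda=t/b$. Under $P_t$ the $\eta_i$ remain independent, and their laws are reweighted by

$$w(y)=e^{\lambda g(y)}=1+\lambda y+\tfrac12\lambda(\lambda-\theta)y^2+O(|y|^3),\qquad e^{-3}\le w\le e^2 .$$

Apply (4.3) to $w$ and to $(f-f_0)w$. By (4.2), terms of order $v_i^2$ are $O(d_i)$, so

$$\log Ew(\eta_i)=\tfrac12\lambda(\lambda-\theta)v_i+O(d_i),\qquad E_tf(\eta_i)=f_0+(\lambda f_1+f_2)v_i+O(d_i).$$

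Summing over $i$, with $f=g$, we obtain

$$\log M(t)=\frac{t^2}2-tx+O(L),\qquad \mu_t:=E_tU=t-x+O(L/b). \tag{4.4}$$

The choices $f=g^2$, $|g|^3$ and $e^{\pm3y^2}$ give

$$\operatorname{Var}_tg(\eta_i)=v_i+O(d_i),\qquad E_t|g(\eta_i)|^3=O(d_i),\qquad E_te^{\pm3(\eta_i^2-v_i)}\le e^{Cd_i}. \tag{4.5}$$

Let $I$ be an index set with $s_I^2:=\sum_{i\in I}E\xi_i^2\ge1/3$, and put $U_I=b^{-1}\sum_{i\in I}g(\eta_i)$. Under $P_t$ this sum has variance $s_I^2+O(L/b^2)\ge1/4$. The centered third absolute moments of its terms add up to $O(L/b^3)$. By the Berry–Esseen inequality, for every interval $J$,

$$\big|P_t(U_I-E_tU_I\in J)-P(s_IZ\in J)\big|\le\gamma:=C_1L/b^2. \tag{4.6}$$

For $I=\{1,\dots,k\}$ this compares $U-\mu_t$ with $Z$.

*Step 2: lower bound.* Take $t=x+KL/b$. The constants above are uniform in $t$, so by (4.4) an absolute $K$ ensures $\mu_t\ge5\gamma$. For small $c$ we have $t\le2b$ and $5\gamma\le1$. Then $P(-\mu_t\le Z<0)\ge5\gamma\Phi'(1)\ge\gamma$, and (4.6) yields

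$$P_t(0\le U\le\mu_t+u)\ge P(0\le Z\le u),\qquad u\ge0 .$$

Integrating against $te^{-t(\mu_t+u)}du$ gives $E_t[e^{-tU};U\ge0]\ge e^{-t\mu_t}H(t)$. Since $t\mu_t=O(L)$, it follows from (4.4) and (4.1) that

$$P(U\ge0)\ge M(t)e^{-t\mu_t}H(t)\ge\bar\Phi(t)e^{-CL}\ge\bar\Phi(x)e^{-C'L}.$$

*Step 3: upper bound.* Take $t=x$. By (4.4) and (4.6), $P_x(U\in J)\le P(Z\in J)+CL/b$ for every interval $J$. The function $e^{-xu}1\{u\ge0\}$ takes values in $[0,1]$, and its upper level sets are intervals. Therefore

$$E_x[e^{-xU};U\ge0]\le H(x)+CL/b. \tag{4.7}$$

It remains to treat $\{-R\le U<0\}$. Since $E\xi_i^2\le1/3$, the indices can be split into two sets $I_1,I_2$ with $s_{I_1}^2,s_{I_2}^2\ge1/3$. Write $D=D_1+D_2$ accordingly. On $\{-R\le U<0\}$, the index $j$ with the larger $|D_j|$ satisfies

$$|U|\le4D_j^2/b,\qquad e^{-xU}\le e^{2|D_j|}.$$

For each fixed $j$, condition on $(\eta_i)_{i\in I_j}$. Then $D_j$ is a constant, and $U$ is a constant plus $U_{I_{3-j}}$. By (4.6), the conditional probability that $|U|\le4D_j^2/b$ is at most $C(D_j^2+L)/b$. Hence

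$$E_x[e^{-xU};-R\le U<0]\le\frac Cb\sum_{j=1}^2E_x\big[(D_j^2+L)e^{2|D_j|}\big]\le\frac{CLe^{CL}}b. \tag{4.8}$$

The last step uses $z^2e^{2|z|}\le C(\cosh3z-1)$ and $e^{2|z|}\le2\cosh3z$, together with the bound $E_x\cosh3D_j\le e^{CL}$ from (4.5).

Add (4.7) and (4.8), and use $1/b\le6H(x)$ and (4.4):

$$P(U\ge-R)\le M(x)H(x)\big(1+CLe^{CL}\big)\le\bar\Phi(x)e^{C'L}.\qquad\square$$

**Proof of Theorem 1.1.** Call $y_i$ *large* if $|y_i|>1$, and *small* otherwise. Let $N$ be the number of large terms, and note that $P(|y_i|>1)\le d_i\le1/3$.

For the lower bound, obtain $\eta_i$ by replacing a large $y_i$ with an independent draw from the law of $y_i$ given $|y_i|\le1$. Then $(\eta_i)$ has the law of $(y_i)$ given $N=0$. As $V\le(1+V^2)/2$, we have $S-xV\ge b^{-1}\sum g(y_i)-x/2$. Thus

$$P(S\ge xV+h)\ge P(N=0)\,P(U\ge0)\ge e^{-2L}P(U\ge0),$$

and Lemma 4.1 applies.

For the upper bound, obtain $\eta_i$ by replacing a large $y_i$ with $1$. We claim that

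$$\{S\ge xV+h,\ N\le b^2/2\}\subset\{U\ge-R\}. \tag{4.9}$$

On the event on the left, either $N=0$ or $\theta=1$, because $\theta<1$ forces $b=1$. Let $\Sigma$ be the sum of the small $y_i$. Let $Q$ and $Q_1$ be the Euclidean norms of the small and of the large $y_i$, and put $a=(b^2-N)^{1/2}$. Two applications of the Cauchy–Schwarz inequality give

$$\Sigma+\sqrt N\,Q_1-bh\ \ge\ b(S-h)\ \ge\ \theta b\,(Q^2+Q_1^2)^{1/2}\ \ge\ \theta\big(aQ+\sqrt N\,Q_1\big).$$

The terms containing $Q_1$ cancel, so $\Sigma-bh\ge\theta aQ$. Since $Ng(1)=\theta N/2$,

$$bU=\Sigma-bh-\frac\theta2(Q^2+a^2)\ge-\frac12(Q-a)^2 .$$

Now $Q^2-a^2=D$ and $a^2\ge1/2$, so $(Q-a)^2\le\min(|D|,2D^2)$. This proves (4.9).

Finally, $Ee^{2N}\le\prod_i(1+7d_i)\le e^{7L}$. By Markov's inequality and (4.1),

$$P(N>b^2/2)\le\frac{e^{7L}-1}{e^{b^2}-1}\le CLe^{7L}\,\bar\Phi(x).$$

Together with (4.9) and Lemma 4.1, this gives the upper bound. $\square$

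### 4.2. Dependent summands

Rescale so that $c_1=1$, and put $p=\min(r,3)$. We assume (3.1) and either (2.1) or (2.2). Constants may now depend on $c_2,a_1,a_2,r,\tau$, but on nothing else.

**Lemma 4.2.** *There is a function $\rho(u)=a_3e^{-a_4u^\tau}$, with constants $a_3,a_4>0$, for which the following holds. Let $J_1,\dots,J_q$ be intervals of positive integers, containing $\nu$ indices in all, with $\min J_{j+1}-\max J_j\ge\ell$ for an integer $\ell\ge1$. Then the sums $T_j=\sum_{i\in J_j}X_i$ can be coupled with independent variables $T_j'$ such that $T_j'$ has the law of $T_j$ and*

$$\sum_j\|T_j-T_j'\|_2\le\nu^2\rho(\ell).$$

*Proof.* Assume (2.1). By the definition of $\beta$, the law of $(T_1,\dots,T_{j+1})$ is within total variation distance $\beta(\ell)$ of the product of the laws of $(T_1,\dots,T_j)$ and $T_{j+1}$. By induction, the law of $(T_1,\dots,T_q)$ is within $q\beta(\ell)$ of the product of its marginals. Take a maximal coupling of these two laws, so that the two vectors differ with probability at most $q\beta(\ell)$. Hölder's inequality gives

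$$\|T_j-T_j'\|_2\le2|J_j|\,(q\beta(\ell))^{1/2-1/r},$$

which suffices because $q\le\nu$.

Assume (2.2). Let $T_1'=T_1$. For $j\ge2$, obtain $T_j'$ from $T_j$ by replacing all innovations of index at most $\max J_{j-1}$ with independent copies, drawn afresh for each $j$. The $T_j'$ have the required laws and depend on disjoint sets of innovations. Moreover $\|T_j-T_j'\|_2\le|J_j|a_1e^{-a_2\ell^\tau}$. $\square$

**Lemma 4.3.** *If $Y=S_{t,m}$ and $s>0$, then*

$$EY^2\le Cm,\qquad E\psi(sY)\le Cs^pm^{p/2}+Cs^2m^4\rho\big(m^{(p-2)/4}\big)^2 .$$

*Proof.* Lemma 4.2 for two singletons $i<j$ gives

$$|EX_iX_j|=|E(X_iX_j-X_i'X_j')|\le4\rho(j-i).$$

The first bound follows by summation.

Cut the block into consecutive pieces of length $\ell=\lceil m^{(p-2)/4}\rceil$, the last possibly shorter. Let $T$ be the sum over the odd-numbered pieces, and $T'$ the corresponding sum of independent variables from Lemma 4.2. Then $\|T-T'\|_2\le m^2\rho(\ell)$. A piece $J_j$ has $ET_j^2\le C|J_j|$ and $E|T_j|^p\le|J_j|\ell^{p-1}$, so Rosenthal's inequality gives

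$$E|T'|^p\le C\big(m^{p/2}+m\ell^{p-1}\big)\le C'm^{p/2}.$$

The same holds for the even-numbered pieces. To conclude, use $\psi(y+z)\le8\psi(y)+8\psi(z)$ and $\psi(y)\le\min(y^2,|y|^p)$. $\square$

**Proof of Theorem 3.1.** Apply Lemma 4.2 to the big blocks, with $\ell=m_2+1\ge n^{\alpha_2}$, to get independent $Y_1',\dots,Y_k'$. Put

$$B^2=\sum_jEY_j^2\ge c_2^2km_1,\qquad \xi_j=Y_j'/B,\qquad b=\max(1,x).$$

For large $n$ we have $k\ge n^{1-\alpha_1}/4$ and $m_1^3\rho(m_1^{(p-2)/4})^2\le n^{-1/2}\le k^{1-p/2}$. Lemma 4.3 with $s=b/B$ then gives, for a constant $C_2\ge1$,

$$\max_jb^2E\xi_j^2\le C\,\frac{b^2}k,\qquad \sum_jE\psi(b\xi_j)\le L:=C_2b^2\Big(\frac{b^2}k\Big)^{p/2-1}.$$

In the range of (3.2), $b^2/k\le4\max(c_0^2,n^{\alpha_1-1})$. So $b^2\le k$ and (1.1) hold when $c_0\le1$ is small and $n$ is large. Take $h=L/b$, and note that $L\ge h\ge n^{-1/2}$.

For $z\in\mathbb R^k$ let $F(z)=\sum z_j-x(\sum z_j^2)^{1/2}$. Writing $Y=(Y_j)$ and $Y'=(Y_j')$, we have

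$$\{F(Y)>0\}\subset\{W_n\ge x\}\subset\{F(Y)\ge0\},\qquad F(Y')=B(S-xV).$$

Also $|F(Y)-F(Y')|\le2b\sum_j|Y_j-Y_j'|$, so by Markov's inequality

$$\pi_n:=P\big(|F(Y)-F(Y')|\ge Bh\big)\le\frac{2bn^2\rho(\ell)}{Bh}\le Cn^3\exp(-a_4n^{\alpha_2\tau}).$$

Theorem 1.1, with the shifts $h$ and $-h$, now yields

$$\bar\Phi(x)e^{-C_0L}-\pi_n\le P(W_n\ge x)\le\bar\Phi(x)e^{C_0L}+\pi_n. \tag{4.10}$$

We have $n^{-1/2}\le L\le b^2\le1+c_0^2n^{\alpha_2\tau}$. Hence, by (4.1),

$$\bar\Phi(x)e^{-C_0L}(1-e^{-L})\ge\frac{e^{-C_3b^2}}{2\sqrt n}\ge\pi_n,$$

provided that $C_3c_0^2\le a_4/2$ and $n$ is large. Inserting this in (4.10) gives

$$\Big|\log\frac{P(W_n\ge x)}{\bar\Phi(x)}\Big|\le(C_0+1)L .$$

Since $b^2\le k$ and $\delta\le p-2$,

$$L\le C_2b^2(b^2/k)^{\delta/2}\le2C_2(1+x)^{2+\delta}n^{-(1-\alpha_1)\delta/2}.$$

This proves (3.2). The exponents $\alpha_1,\alpha_2$ affected only how large $n$ must be. In the range of (3.3) we have $(1+x)^{2+\delta}n^{-(1-\alpha_1)\delta/2}\le8$, so (3.3) follows after enlarging $A$. $\square$

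**Proof of Theorem 3.2.** From $W_n^*=W_n(1-W_n^2/k)^{-1/2}$ we get

$$\{W_n^*\ge x\}=\{W_n\ge x'\},\qquad x'=x(1+x^2/k)^{-1/2}.$$

Here $0\le x-x'\le x^3/(2k)$, and $x^2\le k$ in the stated range. By (4.1),

$$0\le\log\frac{\bar\Phi(x')}{\bar\Phi(x)}\le(1+x)^2\,\frac{x^2}k\le(1+x)^{2+\delta}k^{-\delta/2}.$$

Applying (3.2) at $x'$ therefore gives (3.2) for $W_n^*$, and (3.3) follows as before. $\square$
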